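\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title[Inference after threshold selection]{Inference after threshold selection for censored heavy-tailed data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Threshold selection; selective inference; Hill estimator; trimming; right-censored data}

\begin{document}
\begin{abstract}
Confidence intervals for the extreme value index are usually computed as if the threshold had not been chosen from the data. We construct intervals that remain valid after an arbitrary selection rule, for complete and for randomly right-censored samples. They are obtained by conditioning on the shape of the lower-trimmed Hill trajectory. Their coverage is guaranteed in finite samples, up to the range of the local tail index above the threshold. For the index at the selected threshold it is asymptotically exact, with an error bound that is uniform over all rules and does not require the bias to be negligible. In the Hall class this gives asymptotically exact intervals for the extreme value index itself. We also identify a class of rules after which the usual interval needs no correction, show in the exponential regression model that there are no others, and construct a rule in this class that attains the optimal sample fraction.
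\end{abstract}
\maketitle

\section{Introduction}

The estimation of heavy tails from right-censored data goes back to \cite{bgdf} and \cite{efg}, and is motivated largely by insurance claims that are still open. The estimators depend on the number $k$ of top observations used. Their limit theory treats $k$ as deterministic, whereas in applications it is read off the same data. Many rules exist for doing so, see \cite{bd} for a review. Much less is known about what may be inferred afterwards.

We work in the usual model. Independent pairs $(X_i,C_i)$, $i\le n$, have independent positive components with continuous survival functions
\[
\overline F(x)=x^{-1/\xi}\ell(x),\qquad \overline G(x)=x^{-1/\xi_c}\ell_c(x),
\]
where $\ell$ and $\ell_c$ are slowly varying. One observes $Z_i=\min\{X_i,C_i\}$ and $e_i=1\{X_i\le C_i\}$. Put $\xi_z=\xi\xi_c/(\xi+\xi_c)$ and $p=\xi_z/\xi$. Complete data correspond to $C_i=\infty$, $\xi_z=\xi$ and $p=1$. With order statistics $Z_{1,n}\le\dots\le Z_{n,n}$, their indicators $e_{i,n}$, and the threshold $t_k=Z_{n-k,n}$, the Hill estimator adapted for censoring is
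\[
H_k=\frac{S_k}{R_k},\qquad S_k=\sum_{i=1}^k\log\frac{Z_{n-i+1,n}}{t_k},\qquad R_k=\sum_{i=1}^k e_{n-i+1,n}.
\]
Its population value at a threshold $t$ is
\[
\xi(t)=\frac{\E\log_+(Z/t)}{\Prob(Z>t,\,e=1)},
\]
which tends to $\xi$. For deterministic $k$ the standard error of $\log H_k$ is about $R_k^{-1/2}$.

\cite{bab20,bab21} introduced the lower-trimmed statistics
\[
H_{b,k}=\frac{k}{R_k}\cdot\frac{b^{-1}\sum_{i=1}^b\log(Z_{n-i+1,n}/t_k)}{1+\sum_{j=b+1}^kj^{-1}},\qquad b\le k,
\]
and chose $k$ by the flatness of the trajectory $b\mapsto H_{b,k}$. In their insurance application they report an interval at the selected $k$, as is customary. Such an interval is justified if the rule is asymptotically equivalent to a deterministic sequence and the bias is accounted for, as for the rules of \cite{hw} and \cite{dk} under second-order conditions. In general it is not. For the minimum distance rule of \cite{csn}, \cite{djrw} found a non-normal limit with a variance about $88\%$ above that of the full-sample estimator, in exact Pareto samples. The finite-sample analyses of \cite{bt} and \cite{lst} bound the error of particular rules, at the price of an iterated logarithm. We know of no procedure that uses all the data and has the nominal coverage after a general rule.

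In regression, this problem is handled by conditioning on the selection event, see \cite{lsst} and \cite{fst}, with asymptotic versions in \cite{tt}. The target is then the population value of the selected estimator, as in \cite{berk}. We borrow both ideas. The difficulty here is that the tail is only approximately Pareto, and that useful rules select a threshold at which the approximation error is visible. Moreover, each rank may be selected with very small probability, so that a normal approximation says nothing about the conditional law. Under censoring there is also a nuisance parameter and a discrete component.

In this paper we overcome these difficulties by conditioning on the shape of the trimmed trajectory, together with a randomized description of the censoring pattern. This is set up in Section \ref{sec2}, where we also characterize the rules that need no correction. Section \ref{sec3} gives finite-sample guarantees for every rule. Section \ref{sec4} contains the main result, Theorem \ref{main}, which bounds the coverage error for $\xi(t_{\hat k})$ uniformly over all rules $\hat k$. In Section \ref{sec5} we deduce asymptotically exact intervals for $\xi$, and show that the optimal $k$ is attained by a rule that needs no correction.

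\section{Trimmed trajectories and selection rules}\label{sec2}

\subsection{The shape of the top data}
Attach an independent uniform label to each observation, and fix $k<n$. We call the $n-k$ smallest observations, with their indicators and labels, the \emph{lower data}. They include $t_k$. List the $k$ log-excesses over $t_k$ as $x_1,\dots,x_k$, the uncensored ones first and the censored ones after them, each group in the order of its labels. The \emph{shape} at rank $k$ is
\[
u=(x_1,\dots,x_k)/S_k .
\]
The list does not show where the first group ends. Its sorted entries carry the same information as the normalized trajectory $b\mapsto H_{b,k}/H_k$. The shape at any rank $b<k$ is a function of the shape at rank $k$.

Let $\G_k$ be generated by the lower data, the shape, and any independent randomization used in selecting the threshold. Let $h_1$ and $h_0$ be the sub-densities of $\log Z$ on $\{e=1\}$ and $\{e=0\}$, which we assume to exist. Given the lower data, the top $k$ observations are i.i.d. Changing variables from $x$ to $(S_k,u)$ shows that, given $\G_k$, the pair $(S_k,R_k)$ has density
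\begin{equation}\label{dens}
f_k(s,r)\propto\binom kr s^{k-1}\prod_{i\le r}h_1(\log t_k+su_i)\prod_{i>r}h_0(\log t_k+su_i).
\end{equation}
If both tails are exactly Pareto above $t_k$, this is the product density
\[
m_{\gamma,q}(s,r)=\frac{\gamma^ks^{k-1}e^{-\gamma s}}{(k-1)!}\binom kr q^r(1-q)^{k-r}
\]
with $\gamma=1/\xi_z$ and $q=p$. For complete data $r=k$ throughout.

A \emph{rule} is a random rank $\hat k$ such that, for every $k$,
\[
\{\hat k=k\}=\{(S_k,R_k)\in A_k\}
\]
for a $\G_k$-measurable set $A_k$. Every measurable function of the ordered sample is a rule. One finds $A_k$ by rescaling the top log-excesses, moving the end of the first group in the list, and running the rule again.

\subsection{Blind rules}
We call a rule \emph{blind} if $\{\hat k=k\}\in\G_k$ for every $k$. There are two basic examples.
\begin{itemize}
\item Increase $k$, inspecting the shape each time, and stop at will. An instance is the first exit rule of \cite{dk} for complete data, written in terms of the ratios $H_b/H_k$.
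\item Decrease $k$, inspecting the lower data each time, stop at will at some $K$, and select any $k\le K$. This last choice may be made as in the first example.
\end{itemize}
The first example is an analogue of the observation of \cite{robbins} that stopping on the sample variance does not affect a normal mean. Hiding part of the data from the analyst is also the idea of \cite{lf}.

For complete data there is a simple description. Put $V_j=j\log(Z_{n-j+1,n}/Z_{n-j,n})$, so that $S_k=V_1+\dots+V_k$, and put $d_j=\log(V_j/V_{j+1})$ with $V_n=1$. Rescaling the top $k$ log-excesses changes $d_k$ and no other $d_j$. So a rule is blind when the event $\{\hat k=k\}$ does not depend on $d_k$. One may inspect the $d_j$ in any adaptive order, provided that the rank finally selected has not been inspected.

This condition cannot be weakened. Consider the exponential regression model of \cite{bdgm}, in which $V_1,\dots,V_{n-1}$ are independent exponentials with rates $\lambda_j$, and a rule based on the $V_j$. Let $\phi$ be the indicator of $\{\hat k=k\}$. For $\sigma\ge0$,
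\[
\E_\lambda\Big[\phi(V)\,e^{-\sigma\sum_{j\le k}\lambda_jV_j}\Big]
=(1+\sigma)^{-k}\,\E_\lambda\,\phi\Big(\frac{V_1}{1+\sigma},\dots,\frac{V_k}{1+\sigma},V_{k+1},\dots\Big).
\]
Hence $\sum_{j\le k}\lambda_jV_j$ is Gamma$(k)$ given $\hat k=k$ if and only if the last expectation does not depend on $\sigma$. By uniqueness of Laplace transforms, this holds for all $\lambda$ if and only if each such rescaling leaves $\phi$ unchanged almost everywhere. We have shown the following.

\begin{proposition}\label{iff}
In the exponential regression model, $\sum_{j\le\hat k}\lambda_jV_j$ has the Gamma$(\hat k)$ distribution given $\hat k$, for all positive rates $\lambda_j$, if and only if the rule is blind up to null sets.
\end{proposition}

\begin{remark}\normalfont
Rules that minimize a criterion over $k$, such as those of \cite{csn} and \cite{bab21}, look beyond the selected rank and are not blind in general. Looking beyond can destroy coverage completely. In a complete Pareto sample the variables $\sqrt k\log(H_k/H_{2k})$, for $k$ a power of two, are independent and asymptotically normal. Let $\hat k$ be the first such $k\ge\log n$ at which they exceed $z_n$. It exists with probability tending to one if $z_n\to\infty$ slowly. The rule $2\hat k$ is blind, so $\hat k^{1/2}\log(H_{2\hat k}/\xi)$ is tight. Therefore $\hat k^{1/2}\log(H_{\hat k}/\xi)\to\infty$ in probability.
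\end{remark}

\subsection{Confidence limits for an arbitrary rule}
Suppose that $\hat k=k$. For each candidate value $\theta>0$ of the index we define a law $\pi_\theta$ and a statistic $T$.

For complete data, $\pi_\theta$ has density proportional to $s^{k-1}e^{-s/\theta}$ on $A_k$, and $T=-s$.

For censored data we hold fixed $W=S_k/(k-R_k)$, which estimates the nuisance parameter $\xi_c$. We take $T=r$ and
\begin{equation}\label{pi}
\pi_\theta(r)\propto1\{(W(k-r),r)\in A_k\}\binom kr(k-r)^ke^{r\psi(W/\theta)},\qquad 0\le r<k,
\end{equation}
where $\psi(x)=1+x+\log x$.

In both cases let $T_{\rm obs}$ be the observed value, let $\omega$ be a further independent uniform variable, and put
\[
\Pi(\theta)=\pi_\theta(T<T_{\rm obs})+\omega\,\pi_\theta(T=T_{\rm obs}).
\]
In the censored case we set $\Pi=1/2$ if $R_k=k$. The laws $\pi_\theta$ form an exponential family in $T$ whose natural parameter decreases in $\theta$, so $\Pi$ is nondecreasing. For $0<a<1/2$ the proposed interval is
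\[
I=\{\theta:a\le\Pi(\theta)\le1-a\}.
\]
Its limits are $L=\inf\{\theta:\Pi(\theta)\ge a\}$ and $U=\sup\{\theta:\Pi(\theta)\le1-a\}$, with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

Let $g_r(a)$ be the $a$-quantile of the Gamma$(r)$ distribution, with $g_0=0$. For complete data and a blind rule, $I$ is the classical interval $[S_k/g_k(1-a),S_k/g_k(a)]$. Its counterpart under censoring, of the type of \cite{garwood}, has limits
\begin{equation}\label{garwood}
L^\circ=\frac{S_k}{g_{R_k+1}(1-a)},\qquad U^\circ=\frac{S_k}{g_{R_k}(a)}.
\end{equation}
These equal $H_k\exp\{\mp z_{1-a}R_k^{-1/2}+O(R_k^{-1})\}$, where $z_{1-a}$ is the normal quantile.

\section{Coverage in finite samples}\label{sec3}

Assume that $h_1$ and, under censoring, $h_0$ are positive and locally absolutely continuous above the threshold. Define the local parameters
\[
\gamma_e(y)=-\frac{h_e'(y)}{h_e(y)},\qquad p(y)=\frac{h_1(y)}{h_0(y)+h_1(y)}.
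\]
Let $\gamma_-,\gamma_+$ and $p_-,p_+$ be their essential infima and suprema over $y>\log t_k$ and over $e$. Put
\[
\xi_-=\frac1{\gamma_+p_+},\qquad \xi_+=\frac1{\gamma_-p_-},
\]
with $\xi_+=\infty$ if $\gamma_-\le0$ or $p_-=0$. The range $[\xi_-,\xi_+]$ contains $\xi$ and $\xi(t_k)$. It reduces to a point when the tails are Pareto above $t_k$. Statements below that involve $\xi_+=\infty$ or $\xi_-=0$ are trivial.

In \eqref{dens}, the logarithmic derivative of the two products with respect to $s$ lies in $[-\gamma_+,-\gamma_-]$, because the $u_i$ sum to one. Passing from $r$ to $r+1$ multiplies them by a value of $p(y)/(1-p(y))$. Hence
\begin{equation}\label{mono}
f_k/m_{\gamma_-,p_-}\ \text{is nonincreasing in $s$ and nondecreasing in $r$,}
\end{equation}
and $f_k/m_{\gamma_+,p_+}$ is monotone in the opposite directions.

A monotone likelihood ratio remains monotone after restriction to any set. For complete data, the law of $S_k$ given $\G_k$ and $\hat k=k$ therefore lies stochastically between $\pi_{\xi_-}$ and $\pi_{\xi_+}$. So each of the events $\{\Pi(\xi_+)<a\}$ and $\{\Pi(\xi_-)>1-a\}$ has conditional probability at most $a$. They contain $\{L>\xi_+\}$ and $\{U<\xi_-\}$, respectively.

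Under censoring the same argument applies to each coordinate given the other. Let $L_z,U_z$ be the complete-data limits computed on the section of $A_k$ at $r=R_k$. Let $L_p,U_p$ be the Clopper--Pearson limits for the binomial law restricted to the section of $A_k$ at $s=S_k$, each at level $a$. Then each of the events
\[
\{L_z>1/\gamma_-\},\quad\{U_z<1/\gamma_+\},\quad\{L_p>p_+\},\quad\{U_p<p_-\}
\]
has conditional probability at most $a$. This gives the limits $L_z/U_p$ and $U_z/L_p$, an undefined ratio being read as the trivial limit.

For a blind rule the two coordinates can be treated together. By the inequality of \cite{harris}, functions that are monotone in opposite directions in each coordinate are non-positively correlated under a product measure. The indicator of $\{L^\circ>\xi_+\}$ is nondecreasing in $s$ and nonincreasing in $r$. By \eqref{mono}, its expectation under $f_k$ is thus at most its expectation under $m_{\gamma_-,p_-}$. Likewise, the probability of $\{U^\circ<\xi_-\}$ is at most its value under $m_{\gamma_+,p_+}$. If $p_+=1$, this last bound follows by conditioning on $R_k$ and using $R_k\le k$.

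It remains to check that \eqref{garwood} is conservative for $1/(\gamma q)$ under $m_{\gamma,q}$. We use the ordering argument familiar from sequential analysis. Rescale so that $\gamma q=1$. Then $S_k$ is distributed as the $k$th point in the superposition of independent Poisson processes $N_1$ and $N_0$, with rates $1$ and $\gamma(1-q)$, and $R_k=N_1(S_k)$. Let $\Gamma_j$ be the $j$th point of $N_1$, and condition on $N_0$. Let $j$ be the largest integer such that $N_0(s)=k-j$ for some $s>g_{j+1}(1-a)$. On the event $\{S_k>g_{R_k+1}(1-a)\}$ such an integer exists and $R_k\le j$, since $N_0(S_k)=k-R_k$. As $N_0$ is nondecreasing, also $S_k>g_{j+1}(1-a)$. Hence
\[
\Gamma_{j+1}\ge\Gamma_{R_k+1}>S_k>g_{j+1}(1-a),
\]
which has probability at most $a$. For the other limit take the smallest $j\ge1$ such that $N_0(s)=k-j$ for some $s<g_j(a)$. On $\{S_k<g_{R_k}(a)\}$ we get $\Gamma_j\le S_k<g_j(a)$ in the same way. We can now state the finite-sample result.

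\begin{theorem}\label{finite}
Let $\hat k$ be any rule and $n\ge2$ any sample size. The following bounds hold conditionally on $\G_k$ and $\hat k=k$, and hence also unconditionally.
\begin{itemize}
\item[(i)] For complete data, $\Prob(L>\xi_+)\le a$ and $\Prob(U<\xi_-)\le a$.
\item[(ii)] For censored data, $\Prob(L_z/U_p>\xi_+)\le2a$ and $\Prob(U_z/L_p<\xi_-)\le2a$.
\item[(iii)] For censored data and a blind rule, $\Prob(L^\circ>\xi_+)\le a$ and $\Prob(U^\circ<\xi_-)\le a$.
\end{itemize}
\end{theorem}

If $\log X$ has a log-concave density, then for complete data $\gamma_1(y)$ increases to $1/\xi$. Thus $\xi_-=\xi$ at every threshold.

\begin{corollary}\label{logconc}
For complete data such that $\log X$ has a log-concave density, $\Prob(\xi\le U)\ge1-a$ for every $n$ and every rule.
\end{corollary}

The corollary covers the Burr, Fr\'echet and generalized Pareto distributions, and log-gamma distributions with shape parameter at least one. It involves no second-order parameter and no restriction on $\hat k$.

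\section{Asymptotic coverage without a bias condition}\label{sec4}

The allowance $[\xi_-,\xi_+]$ is not sharp, and under censoring it involves $G$ as well as $F$. We now show that $I$ covers the single value $\xi(t_{\hat k})$ with asymptotically exact probability. Put
\[
\delta(t)=\sup_{y>\log t}\ \max_e\big\{|\gamma_e(y)-1/\xi_z|+|\gamma_e'(y)|+|p(y)-p|\big\},
\]
with $\delta(t)=\infty$ unless the $h_e$ are positive and twice continuously differentiable above $\log t$. For complete data only $e=1$ occurs. For use in Section \ref{sec5} we allow any positive $\G_k$-measurable targets $\theta_k$, the main case being $\theta_k=\xi(t_k)$. Define $\tau_k=|\log(\theta_k/\xi(t_k))|$ and
\begin{equation}\label{eps}
\eps_k=\min\Big\{1,\ \frac{(\log k)^{3/2}}{\sqrt k}+\delta(t_k)\,k^{1/4}\log k+\tau_k\sqrt{k\log k}\Big\}.
\end{equation}
In this section, implied constants depend only on $\xi_z$ and $p$.

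Fix $k\ge2$, and consider censored data first. We compare $f_k$ with a measure under which $\Pi(\theta_k)$ is exactly uniform. Since selection events can be very small, the comparison has to be multiplicative. We work where $\eps_k$ is below a small constant, so that $k$ is large and $\delta=\delta(t_k)$ is small. The first two steps use only the first two terms in \eqref{eps}, which are functions of the lower data.

\subsection*{Step 1: the approximating Pareto model}
Condition on the lower data. Let $(x,e)$ be a generic log-excess with its indicator, and put $\bar\gamma=1/\E x$ and $\bar p=\E e$. Then $\xi(t_k)=1/(\bar\gamma\bar p)$. Given $e$, the variable $x$ lies stochastically between exponentials with rates $1/\xi_z\pm\delta$. So $\bar\gamma$ and $\bar p$ are within $\delta$ of $1/\xi_z$ and $p$.

Let $\varphi_e(x)$ be the logarithm of the ratio of the density of $(x,e)$ to $\bar p^{\,e}(1-\bar p)^{1-e}\bar\gamma\exp(-\bar\gamma x)$. Then $\varphi_e'(x)=\bar\gamma-\gamma_e(\log t_k+x)$, so that $|\varphi_e'|\le2\delta$ and $|\varphi_e''|\le\delta$. Integration by parts gives $\E[x\gamma_e(\log t_k+x)]=1$, and hence
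\begin{equation}\label{score}
\E[x\varphi_e'(x)]=0.
\end{equation}
The function $\zeta=\varphi_1-\varphi_0$ satisfies
\[
\zeta(x)=\operatorname{logit}p(\log t_k+x)-\operatorname{logit}\bar p
=\frac{p(\log t_k+x)-\bar p}{\bar p(1-\bar p)}+O(\delta^2).
\]
The fraction is $O(\delta)$ and has mean zero. Conditioning on $e$ changes the density of $x$ by a factor $1+O(\delta)$. Therefore
\begin{equation}\label{flip}
\zeta=O(\delta),\qquad\zeta'=O(\delta),\qquad\E[\zeta(x)\mid e]=O(\delta^2).
\end{equation}

With $m=m_{\bar\gamma,\bar p}$, formula \eqref{dens} becomes $f_k\propto me^{\Lambda}$, where
\[
\Lambda(s,r)=\sum_{i\le r}\varphi_1(su_i)+\sum_{i>r}\varphi_0(su_i).
\]
Let $\eta=c_1\sqrt{(\log k)/k}$ and
\[
\N=\{(s,r):|\bar\gamma s/k-1|\le\eta,\ |r/k-\bar p|\le\eta\}.
\]
By Bernstein's inequality we can fix $c_1$ so that $\N^c$ has probability at most $k^{-6}$, both under $m$ and under the law of $(S_k,R_k)$ given the lower data.

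\subsection*{Step 2: the oscillation of $\Lambda$ on $\N$}
The following hold outside an event of probability $O(k^{-6})$.
\begin{itemize}
\item[(a)] $(S_k,R_k)\in\N$ and $\max_ix_i=O(\log k)$. Hence $\sum_ix_i^2=O(k\log k)$.
\item[(b)] $\sum_ix_i\varphi'_{1\{i\le R_k\}}(x_i)=O(\delta\sqrt{k\log k})$.
\item[(c)] For all $r$ with $|r-R_k|\le2\eta k$, the sum of $\zeta(x_i)$ over the indices between $r$ and $R_k$ is $O(\delta^2\eta k+\delta\sqrt{\eta k\log k})$.
\end{itemize}
Here (b) follows from \eqref{score} and Bernstein's inequality, since the sum runs over all the i.i.d.\ excesses. For (c), note that given $R_k$ the $x_i$ are independent, and identically distributed within each group. So (c) follows from \eqref{flip}, Hoeffding's inequality and a union bound over $r$.

Take $(s,r)\in\N$ and write $s=(1+\sigma)S_k$, so that $|\sigma|\le3\eta$. By Taylor's formula, (a) and (b),
\[
\Lambda(s,R_k)-\Lambda(S_k,R_k)=O\big(\eta\delta\sqrt{k\log k}+\eta^2\delta k\log k\big)=O(\delta\log^2k).
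\]
Next, $\Lambda(s,r)-\Lambda(s,R_k)$ is, up to sign, the sum of $\zeta((1+\sigma)x_i)$ over the indices between $r$ and $R_k$. Replacing $1+\sigma$ by $1$ changes this sum by $O(\eta k\cdot\delta\eta\log k)=O(\delta\log^2k)$. The bound in (c) is
\[
O\big(\delta^2k^{1/2}(\log k)^{1/2}+\delta k^{1/4}(\log k)^{3/4}\big)=O(\eps_k).
\]
Thus the oscillation of $\Lambda$ on $\N$ is $O(\eps_k)$.

This oscillation is $\G_k$-measurable. By Markov's inequality, $f_k(\N^c)\le k^{-3}$ outside an event of probability $k^{-3}$. Both $f_k$ and $m$ then have almost all their mass on $\N$, where their ratio is almost constant. We conclude that, outside a $\G_k$-event of probability $O(k^{-3})$,
\begin{equation}\label{ratio}
f_k=m\,(1+O(\eps_k))\ \text{ on }\N,\qquad f_k(\N^c)+m(\N^c)=O(k^{-3}).
\end{equation}

\subsection*{Step 3: removing the nuisance parameter}
Put $\alpha=\bar\gamma\bar p$ and $\alpha_c=\bar\gamma(1-\bar p)$. For $r<k$ substitute $s=w(k-r)$, with Jacobian $k-r$. On the curve with given $w$, the density $m$ is proportional, as a function of $r$, to
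\[
\binom kr(k-r)^k\exp\big\{r\big(\psi(\alpha w)+\alpha_cw-1-\log(\alpha_cw)\big)\big\}.
\]
Define
\[
\kappa(w)=\psi(w/\theta_k)-\psi(\alpha w)-\big(\alpha_cw-1-\log(\alpha_cw)\big).
\]
Let $Q$ be the measure with density $m\exp\{(r-k\bar p)\kappa(w)\}$ on the curves that meet $\N$, and zero elsewhere. By \eqref{pi}, the conditional law of $r$ under $Q$, given $w$ and $A_k$, is exactly $\pi_{\theta_k}$. Therefore
\begin{equation}\label{unif}
Q(A_k,\ \Pi(\theta_k)\le z)=z\,Q(A_k),\qquad0\le z\le1,
\end{equation}
where $Q$ is extended by the uniform law of $\omega$.

On curves that meet $\N$ we have $\alpha_cw=1+O(\eta)$ and $\alpha w=O(1)$. So $|\kappa(w)|\le\bar\kappa$ with $\bar\kappa=O(\eta^2+\tau_k)$. Since $\eta k\bar\kappa=O(\eps_k)$, we get $Q=m(1+O(\eps_k))$ on $\N$. Since $\sqrt k\,\bar\kappa=O(1)$, the function $\exp(2\bar\kappa|r-k\bar p|)$ has bounded mean under the binomial law. The Cauchy--Schwarz inequality then gives $Q(\N^c)=O(k^{-3})$. Together with \eqref{ratio}, for every event $E$ contained in $A_k$,
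\begin{equation}\label{compare}
|f_k(E)-Q(E)|=O\big(\eps_kf_k(A_k)+k^{-3}\big).
\end{equation}

For complete data there are no indicators to move, and Step 2 gives the oscillation $O(\delta\log^2k)$. In Step 3 we take
\[
Q=m\exp\{(s-k/\bar\gamma)(\bar\gamma-1/\theta_k)\},
\]
which is proportional to $s^{k-1}e^{-s/\theta_k}$. Then \eqref{unif} holds, and the same estimates with the gamma law in place of the binomial give \eqref{compare}.

Combining \eqref{unif} and \eqref{compare} and taking expectations, we find
\[
\big|\Prob(\hat k=k,\Pi(\theta_k)\le z)-z\,\Prob(\hat k=k)\big|=O\big(\E[\eps_k;\hat k=k]+k^{-3}\big).
\]
The event on which $\eps_k$ is not small is absorbed by the first term on the right. For a blind rule, \eqref{ratio} applies directly on $\{\hat k=k\}$. Under $m$, the variable $\sqrt r\log(s\bar\gamma\bar p/r)$ is asymptotically standard normal by the delta method. Summing over $k$ gives the main result.

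\begin{theorem}\label{main}
There is a constant $c$, depending only on $\xi_z$ and $p$, such that for every $n$, every rule $\hat k$, all $\G_k$-measurable targets $\theta_k$ and every $k_0\ge2$,
\[
\sup_{0\le z\le1}\big|\Prob(\Pi(\theta_{\hat k})\le z)-z\big|\le c\,\big(\E\,\eps_{\hat k}+k_0^{-2}\big)+\Prob(\hat k<k_0).
\]
For complete data, the term $\delta(t_k)k^{1/4}\log k$ in \eqref{eps} may be replaced by $\delta(t_k)\log^2k$.

In particular, if $\hat k\to\infty$ and $\delta(t_{\hat k})\hat k^{1/4}\log\hat k\to0$ in probability, then
\[
\Prob\big(\xi(t_{\hat k})\in I\big)\to1-2a.
\]
If in addition the rule is blind, then $R_{\hat k}^{1/2}\log(H_{\hat k}/\xi(t_{\hat k}))\to_dN(0,1)$.
\end{theorem}

\begin{remark}\normalfont
The bias of $H_k$ is $O(\delta(t_k))$. The usual condition for centring at $\xi$ is $\sqrt k\,\delta(t_k)\to0$, and it fails at the optimal $k$. Theorem \ref{main} allows the bias to exceed the standard error by a factor of almost $k^{1/4}$, and by much more for complete data. No continuity or stability is required of the rule.
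\end{remark}

Conditional intervals can be long when the selection event is small, see \cite{kl}. For rules on a coarse grid only a constant factor is lost, as we now show. Take $\theta_k=\xi(t_k)$ and assume the two convergence conditions of Theorem \ref{main}. Suppose that for every $\epsilon>0$ there is a $J$ such that, for all large $n$, the rank $\hat k$ lies in a deterministic set of $J$ ranks with probability at least $1-\epsilon$.

Let $\pi^0$ be the law $\pi_{\theta_k}$ without the restriction to $A_k$. For complete data rescale $T$ by $\theta_k$. Then $\pi^0$ gives mass $O(d+k^{-1/2})$ to every $T$-interval of length $d\sqrt k$. For the gamma law this is clear. For \eqref{pi}, on a curve that meets $\N$,
\[
\log\frac{\pi^0(r+1)}{\pi^0(r)}=\log\frac{k-r}{r+1}+k\log\Big(1-\frac1{k-r}\Big)+\psi(\alpha w).
\]
This expression is decreasing, is $O(\eta)$ on $\N$, and has increments of exact order $1/k$ for $r/k$ near $p$. So $\pi^0$ is comparable to its maximum on $\sqrt k$ points, and the maximum is $O(k^{-1/2})$.

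By \eqref{compare}, $\Prob(\hat k=k,\ \pi^0(A_k)<\epsilon/J)\le O(\epsilon/J)+o(1)$ for each of the $J$ ranks. Hence, with probability $1-O(\epsilon)-o(1)$, we have both $\pi^0(A_k)\ge\epsilon/J$ and $\epsilon\le\Pi(\theta_k)\le1-\epsilon$. On this event $A_k$ has $\pi^0$-mass at least $\epsilon^2/(2J)$ on each side of $T_{\rm obs}$ at distance more than $d\sqrt k$, where $d=d(\epsilon,J)>0$. Multiplying $\theta_k$ by $\exp(\pm M/\sqrt k)$ moves the natural parameter by at least $M/(2\sqrt k)$. This brings $\Pi$ within $2J\epsilon^{-2}e^{-Md/2}$ of $1$ or $0$, and thus outside $[a,1-a]$ for large $M$.

\begin{proposition}\label{length}
Under these conditions, $I$ is contained in $\xi(t_{\hat k})\exp\{\pm O_P(\hat k^{-1/2})\}$.
\end{proposition}

\noindent{\bf Examples.} In terms of the densities and hazard rates of $\log X$ and $\log C$, the function $\gamma_1$ is the negative logarithmic derivative of the first density plus the second hazard rate, and symmetrically for $\gamma_0$. The odds of $p(y)$ are the ratio of the two hazard rates.

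\noindent 1. For Burr and Fr\'echet distributions, $\delta(t)$ decreases like a power of $t$. Theorem \ref{main} then covers all $\hat k\to\infty$ up to a power of $n$. For complete data every power below one is allowed.

\noindent 2. For log-gamma distributions, $\delta(t)=O(1/\log t)$. Under censoring the theorem covers $\hat k\le(\log n)^{c'}$ for every $c'<4$. This includes the order $(\log n)^3$ that minimizes the asymptotic mean squared error.

\section{Inference for $\xi$ and optimal choice of $k$}\label{sec5}

To pass from $\xi(t_{\hat k})$ to $\xi$ we estimate the bias from the lower data. We use a slight strengthening of the conditions of \cite{hw}:
\begin{equation}\label{HW}
\begin{gathered}
\ell(x)=c_F\big(1+Dx^{-\beta}(1+O(1/\log x))\big),\qquad\ell_c(x)=c_G\big(1+O(x^{-\beta_c})\big),\\
\delta(t)=O(t^{-\beta_z}),\qquad\beta_c>\beta/2,
\end{gathered}
\end{equation}
where $D\ne0$, $\beta>0$ and $\beta_z=\min\{\beta,\beta_c\}$. For complete data $\beta_c=\infty$ and $c_G=1$. None of the parameters is assumed known. Implied constants may now depend on $F$ and $G$. Put $\nu=\beta\xi_z$ and $B(t)=\log(\xi(t)/\xi)$.

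With $\widetilde G(x)=x^{-1/\xi}\overline G(x)$, integration by parts gives
\begin{align*}
\Prob(Z>t,e=1)-\xi^{-1}\E\log_+(Z/t)&=\widetilde G(t)(\ell(t)-c_F)+\int_t^\infty(\ell-c_F)\dd\widetilde G\\
&=\frac{c_FD\nu}{1+\nu}\,\widetilde G(t)\,t^{-\beta}(1+O(1/\log t)).
\end{align*}
Also $\xi^{-1}\E\log_+(Z/t)=p\,c_F\widetilde G(t)(1+O(t^{-\beta_z}))$. Hence
\[
B(t)=-\frac{D\nu}{p(1+\nu)}\,t^{-\beta}(1+O(1/\log t)).
\]
By Chernoff's bound, with probability tending to one, the tail probability of $Z$ at $t_k$ is $(k/n)(1+O(\sqrt{(\log n)/k}))$ for all $k\ge(\log n)^4$. On this event, for $(\log n)^4\le k\le4n/\log n$,
\begin{equation}\label{bias}
B(t_k)=B_k\big(1+O(1/\log(n/k))\big),\qquad B_k=c_0(k/n)^\nu,
\end{equation}
with a constant $c_0\neq0$. The asymptotic mean squared error of $\log H_k$ is $1/(pk)+B_k^2$. Its minimizer $k_{\rm opt}$ solves $2\nu pkB_k^2=1$.

We estimate $B_k$ by extrapolating from ranks where the bias dominates the noise, as do \cite{hw} and \cite{dk}. Unlike them, we leave the top data untouched. Put
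\[
\Delta_k=\log\frac{S_{4k}-S_{2k}}{R_{4k}-R_{2k}}-\log\frac{S_{2k}-S_k}{R_{2k}-R_k},
\]
which is a function of the lower data at rank $k$. Let $k_1$ be the largest power of two below $n/\log n$. Let $K$ be the largest power of two not exceeding $k_1$ such that $\sqrt K|\Delta_K|\le(\log n)^2$. Define
\[
\hat\nu=\frac{\log|\Delta_{k_1}/\Delta_K|}{\log(k_1/K)},\qquad
\hat B_k=\frac{\Delta_K\,(k/K)^{\hat\nu}}{(2^{\hat\nu}-1)(2^{1+\hat\nu}-1)},\qquad
\hat p=\frac{R_{2K}-R_K}K,
\]
and
\[
\hat k_{\rm opt}=\max\{k\le K:2\hat\nu\hat p\,k\hat B_k^2\le1\}.
\]
If any of these is undefined, or $\hat\nu\le0$, put $\hat B_k=0$ and $\hat k_{\rm opt}=1$. The rule $\hat k_{\rm opt}$ is blind, being of the second type in Section 2.2.

Given $t_k$, the variables $R_k$ and $S_k-\xi R_k$ have means $k\bar p$ and $k\bar p\,\xi(e^{B(t_k)}-1)$, and variances $O(k)$. Apply Chebyshev's inequality at the $O(\log n)$ powers of two in the range of \eqref{bias}. With probability tending to one, all these variables are within $\sqrt k\log n$ of their means. Taking differences gives, simultaneously for the powers of two between $(\log n)^4$ and $k_1$,
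\[
\Delta_k=(2^\nu-1)(2^{1+\nu}-1)B_k\big(1+O(1/\log(n/k))\big)+O\big((\log n)/\sqrt k\big).
\]
So $K$ exists, $K<k_1$, and $\sqrt K|B_K|$ is of exact order $(\log n)^2$. In particular $\log(k_1/K)$ is of exact order $\log n$. The relative error of $\Delta_K$ is $O(1/\log n)$, and that of $\Delta_{k_1}$ is $o(1)$. It follows that $\hat\nu-\nu=o_P(1/\log n)$ and $\hat p\to_Pp$. Uniformly in $k\le K$,
\begin{equation}\label{bhat}
\hat B_k/B_k=1+o_P(1)\quad\text{and}\quad\hat B_k/B_k=1+O_P\Big(\frac{1+\log(K/k)}{\log n}\Big).
\end{equation}
The first relation gives $\hat k_{\rm opt}/k_{\rm opt}\to_P1$.

Now let $\hat k$ be any rule such that
\begin{equation}\label{range}
\hat k\to_P\infty,\qquad\hat k^{1/2}|B_{\hat k}|=O_P\big((\log n)^{1/3}\big).
\end{equation}
Then $\hat k\le K$ with probability tending to one. Take $\theta_k=\xi\exp(\hat B_k)$ on $\{K\ge k\}$ and $\theta_k=\xi(t_k)$ otherwise. These targets are $\G_k$-measurable. We check that $\eps_{\hat k}\to_P0$.

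If $\hat k<(\log n)^4$, then $\delta(t_{\hat k})$, $B(t_{\hat k})$ and $\hat B_{\hat k}$ are all bounded by a negative power of $n$, which suffices. Otherwise put $v=\hat k^{1/2}|B_{\hat k}|$, so that $\log(K/\hat k)=O_P(\log((\log n)^2/v))$. By \eqref{bias} and \eqref{bhat},
\[
\tau_{\hat k}\sqrt{\hat k\log\hat k}=O_P\Big(\frac{v\,(1+\log(K/\hat k))}{\sqrt{\log n}}\Big)=O_P\Big(\frac{\log\log n}{(\log n)^{1/6}}\Big).
\]
Further, $\delta(t_{\hat k})=O_P(|B_{\hat k}|^{\beta_z/\beta})$, and $\hat k$ exceeds $k_{\rm opt}$ by at most a power of $\log n$. So $\delta(t_{\hat k})\hat k^{1/4}\log\hat k$ is at most $k_{\rm opt}^{1/4-\beta_z/(2\beta)}$ times a power of $\log n$. This tends to zero because $\beta_z>\beta/2$. Theorem \ref{main} and Proposition \ref{length} now yield the following.

\begin{theorem}\label{xi}
Assume \eqref{HW}.
\begin{itemize}
\item[(i)] For every rule satisfying \eqref{range}, and so for every rule with $\hat k\to_P\infty$ and $\hat k=O_P(k_{\rm opt})$,
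\[
\Prob\big(\xi\in\exp(-\hat B_{\hat k})\,I\big)\to1-2a.
\]
If $\hat k$ is chosen from a fixed geometric grid and $\log(\hat k/k_{\rm opt})$ is tight, this interval has length $O_P(k_{\rm opt}^{-1/2})$.
\item[(ii)] For every blind rule satisfying \eqref{range},
\[
R_{\hat k}^{1/2}\big(\log(H_{\hat k}/\xi)-\hat B_{\hat k}\big)\to_dN(0,1).
\]
\item[(iii)] The blind rule $\hat k_{\rm opt}$ satisfies $\hat k_{\rm opt}/k_{\rm opt}\to_P1$.
\end{itemize}
\end{theorem}

\begin{remark}\normalfont
By (iii), restricting attention to blind rules costs nothing asymptotically in this class. The rule $\hat k_{\rm opt}$ also retains the guarantees of Theorem \ref{finite} when \eqref{HW} fails. Theorem \ref{xi} is a statement about each fixed pair $(F,G)$. Two-sided intervals for $\xi$ cannot be both uniformly valid and of adaptive length over the full second-order classes, see \cite{ck}. This is why the uniform results of Sections \ref{sec3} and \ref{sec4} concern $\xi_\pm$ and $\xi(t_{\hat k})$.
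\end{remark}

\section{Conclusion}
The normalized trimmed trajectory, introduced as a tool for choosing the threshold, is also what one should condition on after the choice has been made. Together with the lower data and a random listing of the censoring pattern, it leaves a two-dimensional problem with an explicit density. This gives finite-sample confidence limits and asymptotically exact intervals after any selection rule. Blind rules need no correction, and they can reach the optimal sample fraction.

The results have limits. They require smooth densities above the threshold. Under censoring, Theorem \ref{xi} assumes $\beta_c>\beta/2$, and the finite-sample allowance depends on the censoring distribution. For rules that are not blind we bound the length of the interval only on coarse grids, and we have not studied numerical performance. It would be interesting to remove these restrictions, and to treat extreme quantiles, kernel estimators and the generalized Pareto likelihood in the same way.

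\end{document}
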